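# Pausing, Reordering, and Concentrating: Gaussian Privacy Loss Bounds for Interleaved Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems for differentially private (DP) data analytics combine pure DP, bounded range, and Gaussian mechanisms, and often charge them all to one zero-concentrated DP (zCDP) budget $\rho$. This accounting stays valid when the analyst reorders mechanisms or interleaves queries to interactive ones. However, a $\rho$-zCDP guarantee yields weaker $(\varepsilon,\delta)$ bounds than those of the Gaussian mechanism with the same budget.

We show that this loss vanishes when the budget is spread over many mechanisms, and we determine the rate up to logarithmic factors. Suppose that an analyst adaptively opens and interleaves interactive mechanisms with independent randomness and finite communication, each using at most $\rho/k$ of the budget, where $k$ is large and $\rho\le\ln k$. Then the whole interaction is $\mu$-Gaussian DP, with no additive error, for
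$$\mu^2=2\rho\left(1+O(k^{-2/3}\ln^3k)\right).$$
For every fixed $\rho$, the exponent $2/3$ is optimal. Without interleaving, the relative excess is $O(k^{-1}\ln k)$ in every adaptively chosen order. Hence the optimal $(\varepsilon,\delta)$ bound for concurrent composition of zCDP mechanisms is strictly worse than the one for sequential composition.

## 1 Introduction

Differential privacy (DP) lets a system answer many questions about a sensitive dataset while bounding the total privacy loss. How many questions it can answer depends on the composition bound that it uses. Optimal bounds are known for general DP mechanisms [14, 17]. Better ones hold for special classes, such as Gaussian mechanisms [9] and bounded range (BR) mechanisms, which include the exponential mechanism [8, 10].

Cesar and Rogers [6] studied systems that mix these classes. They showed that concentrated DP covers all of them, even if the analyst chooses the order of the mechanisms adaptively. They also found that the *optimal* bound depends on the order, the worst case being to place the BR mechanisms after the pure DP ones. They proposed bringing Gaussian mechanisms into the optimal bounds, and asked about the effect of adaptively chosen orders.

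The generality of concentrated DP has a cost. With zCDP budget $\rho=1/2$ and $\delta=10^{-6}$, the bound in [6] gives $\varepsilon_g\approx5.76$, whereas a Gaussian mechanism with that budget has $\varepsilon_g\approx4.89$. We ask how much of this gap an analyst who controls the order can realize.

An analyst can do more than permute whole mechanisms. Consider a top-$k$ session that first discovers elements and later releases counts for those the analyst requests. The analyst can pause it, query other sessions, and return when the remaining choice is most valuable. This is *concurrent*, or interleaved, composition. Vadhan and Wang [21] showed that it costs nothing for pure DP. The same holds for approximate DP, $f$-DP and Rényi DP [16, 22], and there are versions with adaptively chosen parameters [13]. In particular, zCDP parameters still add. These theorems do not identify the best $(\varepsilon,\delta)$ guarantee for a composition of zCDP mechanisms.

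One can also convert each mechanism to Gaussian DP (GDP) before composing. Chen, Pandey and Awan [7] found the optimal conversion from zCDP, and they and Ganev et al. [12] found the one from BR. For many small mechanisms this route gives $\mu^2\approx\pi\rho$, against $2\rho$ for the Gaussian mechanism. Composing exact privacy curves is in general invalid when the curves are chosen adaptively [18, 20]. The adaptive central limit theorem of Tran et al. [20] has an additive error, so it does not certify arbitrarily small $\delta$. It also assumes conditional moment bounds at every round, which zCDP of an entire session does not supply.

Our first contribution is a Gaussian bound for interleaved composition (Theorem 1). If each session uses at most $\rho/k$ of a budget $\rho\le\ln k$, and $k$ is large, then the interaction is GDP with $\mu^2=2\rho(1+O(k^{-2/3}\ln^3k))$. The mechanisms, their parameters and the schedule of queries may all be adaptive. As in [21, 22], communication is finite. Thus a system can keep adding zCDP parameters and report the privacy curve of a Gaussian mechanism, at a one-time charge of $O(k^{1/3}\ln^3k)$ sessions.

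Our second contribution is that a charge of $\Omega(k^{1/3})$ sessions is necessary, at every fixed $\rho$ and $\varepsilon_g$ (Theorem 2). The attack builds on the ordering effect of [6]. Each session tosses a coin to decide whether it offers a pure DP query or a BR query, and the analyst postpones all the BR queries to the end. For comparison, a short argument shows that $O(\ln k)$ sessions suffice when sessions cannot be interleaved (Proposition 1). All of these results are asymptotic, and we have not optimized the constants.

## 2 Preliminaries

We begin with the privacy definitions. Let $P$ and $Q$ be the output distributions of a mechanism on neighboring datasets. Each definition must hold for every ordered neighboring pair. For an interactive mechanism, it must hold for the transcript of every deterministic analyst.

**Definition 2.1.** A mechanism is $(\varepsilon,\delta)$-DP if $\mathbb E_Q[dP/dQ-e^\varepsilon]_+\le\delta$. It is $\varepsilon$-BR [10] if $\ln(dP/dQ)$ takes values in an interval of length $\varepsilon$. It is $\rho$-zCDP [5] if the Rényi divergences satisfy $D_\alpha(P\|Q)\le\alpha\rho$ for all $\alpha>1$.

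All pairs in this paper are mutually absolutely continuous. An $\varepsilon$-DP mechanism is $\varepsilon^2/2$-zCDP [5], and an $\varepsilon$-BR mechanism is $\varepsilon^2/8$-zCDP [6], so our upper bounds cover both classes. We write $\mathtt{RR}_{\varepsilon,t}$ for generalized randomized response [8], the binary mechanism whose privacy loss is $t$ or $t-\varepsilon$. Standard $\varepsilon$-DP randomized response is $\mathtt{RR}_{2\varepsilon,\varepsilon}$.

Next we describe the Gaussian mechanism. For a standard normal $g$, let
$$G(x,S)=\mathbb E\left[e^{x+\sqrt S g-S/2}-1\right]_+,\qquad \delta_{\mathrm G}(S;\varepsilon_g)=e^{\varepsilon_g}G(-\varepsilon_g,S).$$

**Definition 2.2** ([2, 9]). A mechanism is $\mu$-GDP if it is $(\varepsilon_g,\delta_{\mathrm G}(\mu^2;\varepsilon_g))$-DP for every $\varepsilon_g\ge0$.

Throughout, $\beta(\alpha)=\alpha(\alpha-1)/2$. Differentiating $G$ gives
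$$\Gamma(x,S):=\partial_SG(x,S)=\frac{e^{x/2-S/8-x^2/(2S)}}{\sqrt{8\pi S}}=\min_{\alpha\in\mathbb R}\frac{e^{\alpha x+\beta(\alpha)S}}{\sqrt{8\pi S}},\tag{1}$$
with the minimum at $\alpha=1/2-x/S$. Laplace inversion gives, for any $a>1$,
$$G(x,S)=\frac1{4\pi i}\int_{\operatorname{Re}\alpha=a}\frac{e^{\alpha x+\beta(\alpha)S}}{\beta(\alpha)}\,d\alpha.\tag{2}$$

We will also use
$$\psi_\alpha(z)=\frac{z^\alpha-1-\alpha(z-1)}{\beta(\alpha)}=2\int_1^z(z-t)\,t^{\alpha-2}\,dt,\qquad z>0.\tag{3}$$
This function is entire in $\alpha$. For real $\alpha$ it is nonnegative and convex in each variable separately.

The letters $C$ and $c$ denote positive constants that may change from line to line. Outside Section 5 they are absolute, and $o(1)$ terms tend to zero as $k\to\infty$ uniformly in everything else.

## 3 Sequential and Interleaved Composition

We now describe the experiment. Fix a budget $\rho>0$ and a number $k\ge2$. At each move, the analyst either opens a session or queries an open one.

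To open session $i$, the analyst selects $0<\rho_i\le\rho/k$, an interactive $\rho_i$-zCDP mechanism, and a pair of neighboring datasets, subject to $\sum_i\rho_i\le\rho$. One hidden bit determines which dataset of every pair is used. Sessions use independent randomness and finite message sets, and the number of moves is bounded. Continuous noise is covered once its output is rounded to finitely many values. By conditioning on the analyst's coins, we may take the analyst to be deterministic.

**Definition 3.1.** Let $\delta_{\mathrm{int}}(\rho,k;\varepsilon_g)$ be the smallest $\delta$ for which the view of every such analyst is $(\varepsilon_g,\delta)$-DP in the hidden bit. Define $\delta_{\mathrm{seq}}$ in the same way for analysts who never return to a session after opening another.

Sequential analysts already include the set-wise adaptive composition of $\rho_i$-zCDP mechanisms from [6]. Write
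$$V=2\rho,\qquad v=V/k,\qquad v_i=2\rho_i,\qquad x_0=-\varepsilon_g.$$
All expectations below are under $Q$.

A session is a finite tree of partial transcripts. Each node $u$ has a privacy loss $\ell(u)$, which is zero at the root. A query at $u$ leads to a random child $u'$ with $\mathbb Ee^{\ell(u')}=e^{\ell(u)}$. Applying zCDP in both directions shows that, for every strategy that runs session $i$ alone and may stop at any time, the final loss satisfies
$$\mathbb E e^{\alpha\ell}\le e^{\beta(\alpha)v_i}\qquad\text{for all real }\alpha\notin[0,1].\tag{4}$$
Our upper bounds use only these properties. The privacy loss $L$ of the analyst's view is the sum of the final losses of the sessions, so we need to bound
$$\mathrm{val}=\mathbb E\left[e^{x_0+L}-1\right]_+ .$$
The corresponding $\delta$ is $e^{\varepsilon_g}\,\mathrm{val}$.

The following lemma is the supermartingale argument behind Rényi filters and concurrent Rényi composition [11, 13, 16].

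**Lemma 3.1.** Let $\gamma\ge0$. Suppose that each session has a nonnegative function $F_i$ on its nodes, with $\mathbb EF_i\le e^{\gamma v_i}$ at the final node of every stand-alone strategy. Then $\mathbb E\prod_iF_i\le e^{\gamma V}$ at the end of the interleaved experiment.

*Proof.* Let $\bar F_i(u)\ge F_i(u)$ be the largest expected final value of $F_i$ over strategies that start at $u$. Let $B=V-\sum_iv_i$ be the unspent budget. Neither kind of move increases $e^{\gamma B}\prod_i\bar F_i(u_i)$ in conditional expectation. ∎

The next bound is our sequential benchmark. Its proof is in Appendix A.

**Proposition 1.** There are absolute constants $C,k_0$ such that, for $k\ge k_0$, $\rho\le\ln k$ and all $\varepsilon_g\ge0$,
$$\delta_{\mathrm{seq}}(\rho,k;\varepsilon_g)\le\delta_{\mathrm G}\left(2\rho\left(1+\frac{C\ln k}{k}\right);\varepsilon_g\right).$$

## 4 Interleaved Composition Bounds

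As with GDP filters [15, 19] and martingale central limit theorems [4], we would like to track $G(x,S)$, where $x$ is $x_0$ plus the loss so far and $S$ is the variance still to come. The difficulty is that the remainder of a paused session need not satisfy (4), and may be strongly skewed.

We therefore measure what remains at two Rényi orders and interpolate between them. This replaces $S$ in (2) by an affine function of $\alpha$, which we call the *clock*. The two orders move apart as the clock runs down.

In this section $k$ is sufficiently large, $n=\ln k$, and $V\le2n$. Set
$$a=2+\frac{\varepsilon_g}V+\frac1{\sqrt V},\qquad \chi=\sqrt V\,e^{ax_0+\beta(a)V},\qquad \Delta_0=n^3k^{1/3}v,\qquad \Delta=C_1\Delta_0,$$
where $C_1\ge1$ is an absolute constant that we fix in the proof of Theorem 1. Our goal is $\mathrm{val}\le G(x_0,V+2\Delta)$.

### 4.1 Reduction to Bounded Sessions

We first measure the room gained by increasing the Gaussian variance.

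**Lemma 4.1.** $G(x_0,V+2\Delta)-G(x_0,V+\Delta)\ge k^{-20}\chi\, e^{a^2\Delta/8}$.

*Proof.* Let $S=V+D$ with $\Delta\le D\le2\Delta\le V/8$. The minimizer in (1) is $\alpha_S=1/2+\varepsilon_g/S$, and $0\le a-\alpha_S\le3/2+V^{-1/2}+aD/S$. Hence
$$S(a-\alpha_S)^2/2\le9V+4+a^2D/8.$$
Since $\beta(a)\ge a^2/4$ and $V\le2n$,
$$\Gamma(x_0,S)=\frac{e^{ax_0+\beta(a)S-S(a-\alpha_S)^2/2}}{\sqrt{8\pi S}}\ge k^{-19}\,\frac\chi V\,e^{a^2\Delta/8}.$$
Integrate over $D$ and use $\Delta\ge V/k$. ∎

We have $[z-1]_+\le z^a/a$ and $1/a\le\sqrt V$. Lemma 3.1 with $F_i=e^{a\ell}$ then gives $\mathrm{val}\le\chi$. By Lemma 4.1, this achieves our goal whenever $a^2\Delta\ge160n$. **For the rest of the section we assume $a^2\Delta<160n$.** Put $b=n\sqrt v$. Then $ab=O(k^{-1/6})$, and in particular $b=o(1)$.

**Lemma 4.2.** For every experiment there is another, whose sessions satisfy (4) and $|\ell|\le b$ at every node, and whose value is at least $\mathrm{val}-k^{-21}\chi$.

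*Proof.* We first prevent the loss from jumping over $\pm b$, using the two-point decomposition familiar from Skorokhod embedding. Consider a query at a node $u$ with $|\ell(u)|<b$. The law of the answer is a finite mixture of laws on at most two answers, each with mean likelihood ratio $e^{\ell(u)}$. Split the step into three:

1. Announce the mixture component.
2. Move to one of its likelihood ratios clipped to $[e^{-b},e^b]$, preserving the mean.
3. Move to one of its original answers, again preserving the mean.

The law of the answer is unchanged, and the continuation depends only on the original transcript. Thus (4) still holds, by backward induction and the convexity of $z^\alpha$. An analyst who ignores the extra messages has the same value as before.

Now cut every session at its first node with $|\ell|=b$, and halt the experiment if such a node is reached. Call this event $\mathcal H$. The value lost is at most $a^{-1}e^{ax_0}\mathbb E[e^{aL}\mathbf 1_{\mathcal H}]$, computed in the uncut experiment.

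For session $i$ alone, Doob's inequality and (4) at the orders $1+b/v_i$ and $-b/v_i$ show that it hits $\pm b$ with probability at most $3e^{-b^2/(2v_i)}$. Also $\mathbb Ee^{2a\ell}\le2$. Take $F_i=e^{a\ell}(1+k^{22}\mathbf 1\{\text{hit}\})$. By Cauchy–Schwarz and $v_i\le v$,
$$\mathbb EF_i\le e^{\beta(a)v_i}+3k^{22}e^{-n^2v/(4v_i)}\le e^{\beta(a)v_i}+v_i/V\le e^{(\beta(a)+1/V)v_i}.$$
Lemma 3.1 gives $k^{22}\,\mathbb E[e^{aL}\mathbf 1_{\mathcal H}]\le e^{\beta(a)V+1}$, which proves the claim. ∎

From now on, all sessions are bounded in this sense.

### 4.2 Clocks for a Single Session

The analysis proceeds in phases $j=0,\dots,j^*$, with thresholds
$$\tau_j=4^{-j}n^2k^{2/3}v,$$
where $j^*$ is the last index with $\tau_j\ge k^{1/3}v$. Choose $h_j\in[n/\sqrt{\tau_j},\,2n/\sqrt{\tau_j}]$ with $a-h_j\notin[0,1]$. This is possible because $n/\sqrt{\tau_0}=k^{1/6}/\sqrt V>1$. Let $\eta_j=n(h_jb)^2$. Then $h_j\le h_{j+1}$, and
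$$nb(a+h_j)=o(1),\qquad \eta_j=o(h_jb),\qquad n^2b^2=o(\tau_j).\tag{5}$$
Within a phase we drop the index $j$ and write $\alpha_\pm=a\pm h$.

For a node $u$, let $H_u(\alpha)$ be the maximum of $\mathbb E\psi_\alpha(e^{\ell_{\rm final}-\ell(u)})$ over strategies starting at $u$. Define the remaining variance at order $\alpha$ by
$$\omega_u(\alpha)=\frac{\ln(1+\beta(\alpha)H_u(\alpha))}{\beta(\alpha)}.$$
At the root of session $i$, (4) says that $\omega_u(\alpha_\pm)\le v_i$.

For real orders with $b|\alpha|,b|\alpha'|=o(1)$, formula (3) shows that $H_u=O(b^2)$ and that $H_u(\alpha)$ and $H_u(\alpha')$ agree within a factor $e^{2b|\alpha-\alpha'|}$. It follows that $\beta H_u=o(1)$, and that $\beta H_u$ changes by $O(b|\alpha-\alpha'|)$ between the two orders. Since $\ln(1+y)/y$ is smooth near zero,
$$\omega_u(\alpha')=\big(1+O(b|\alpha-\alpha'|)\big)\,\omega_u(\alpha).\tag{6}$$

The next lemma inflates $\omega_u(\alpha_\pm)$ slightly, so that the slack at the two orders pays for the error of interpolating between them. The proof is in Appendix B.

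**Lemma 4.3.** Fix a phase and a node $u_0$ of a bounded session. One can assign a real affine function $w_u$ to $u_0$ and each of its descendants so that the following hold.

(i) We have $\omega_u(\alpha_\pm)\le w_u(\alpha_\pm)\le Cb^2$, and the slope of $w_u$ is at most $Cb\,w_u(a)$ in absolute value. Moreover, $w_{u_0}(\alpha_\pm)\le(1+C_2\eta)\,\omega_{u_0}(\alpha_\pm)$ for an absolute constant $C_2$.

(ii) For any query at $u$ with random answer $u'$, the function
$$f(\alpha)=\frac{\mathbb E\exp\big(\alpha(\ell(u')-\ell(u))+\beta(\alpha)(w_{u'}(\alpha)-w_u(\alpha))\big)-1}{\beta(\alpha)}$$
is entire. With $D=-f(\alpha_+)-f(\alpha_-)$, we have $D\ge0$ and $f(\alpha_\pm)\le o(1)D$, and
$$|f''(\alpha)|\le o(1)\,Dh^{-2}e^{Cb^2(\operatorname{Im}\alpha)^2}\qquad\text{for }|\operatorname{Re}\alpha-a|\le h.$$

### 4.3 A Potential for All Sessions

Call a real affine function $r(\alpha)=R+K(\alpha-a)$ *admissible* in phase $j$ if $R\ge\tau_j/2$ and $|K|\le nbR$. The admissible functions form a convex set. Given $x\in\mathbb R$ and an admissible $r$, put $\varphi(\alpha)=\alpha x+\beta(\alpha)r(\alpha)$ and $\theta=e^{-n^{3/2}}/\sqrt V$, and define
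$$\langle f\rangle=\frac1{4\pi i}\int_{\operatorname{Re}\alpha=a}e^{\varphi(\alpha)}f(\alpha)\,d\alpha+\theta e^{\varphi(a)}f(a),\qquad \Psi(x,r)=\langle1/\beta\rangle.$$
The formula for $\Psi$ does not depend on the phase. For a constant clock $r\equiv S$, (2) gives
$$\Psi(x,S)=G(x,S)+\theta e^{ax+\beta(a)S}/\beta(a).\tag{7}$$

We estimate the integral by the saddle-point method, which Alghamdi et al. [1] used for accounting with independent privacy losses. The term with $\theta$ handles states whose saddle point is too far from $a$.

**Lemma 4.4.** There is an absolute constant $c_0>0$ with the following property. Let $r$ be admissible, and let $f$ be entire and real on $\mathbb R$. Suppose that $D=-f(\alpha_+)-f(\alpha_-)\ge0$, that $f(\alpha_\pm)\le c_0D$, and that
$$|f''(\alpha)|\le c_0Dh^{-2}e^{R(\operatorname{Im}\alpha)^2/4}\qquad\text{for }|\operatorname{Re}\alpha-a|\le h.$$
Then $\langle f\rangle\le0$.

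*Proof.* Let $\bar f$ be the affine interpolant of $f$ at $\alpha_\pm$, and let $I=[a-h/2,a+h/2]$. For small $c_0$, we have $-2D\le\bar f\le-D/8$ on $I$, and the slope of $\bar f$ is at most $D/h$ in absolute value. The integral formula for a second divided difference gives
$$|(f-\bar f)(s+i\xi)|\le Cc_0D\,(1+\xi^2/h^2)\,e^{R\xi^2/4},\qquad s\in I.\tag{8}$$
Since $\bar f(a)=-D/2$, this also gives $f(a)\le-D/4$.

By (5), $\varphi''(s)=r(s)+(2s-1)K=(1+o(1))R$ on $I$. As $\varphi$ is a real cubic,
$$\varphi(s+i\xi)=\varphi(s)+i\varphi'(s)\xi-\varphi''(s)\xi^2/2-iK\xi^3/2.$$
The integrand therefore has Gaussian decay in $\xi$, and we may move the contour to $\operatorname{Re}\alpha=s$, where $s$ minimizes $\varphi$ on $I$.

*Case 1: $\varphi'(s)=0$.* We have $|K|R^{-3/2}=o(1)$ and $h\sqrt R\ge n/\sqrt2$. So the cubic phase and the slope of $\bar f$ each contribute $o(D)$ to the Gaussian average. Using (8), the integral term of $\langle f\rangle$ equals
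$$\frac{e^{\varphi(s)}}{\sqrt{8\pi\varphi''(s)}}\Big(\bar f(s)+O(c_0D)+o(D)\Big).$$
This is nonpositive for small $c_0$, and so is the term with $\theta$.

*Case 2: $\varphi'(s)\ne0$.* Then $s$ is an endpoint of $I$. Strong convexity gives $\varphi(a)-\varphi(s)\ge Rh^2/16\ge n^2/32$. The integral term is thus at most $CDR^{-1/2}e^{\varphi(a)-n^2/32}$ in absolute value. Since $R\ge V/k$, it is outweighed by the term with $\theta$, which is at most $-\theta De^{\varphi(a)}/4$. ∎

**Corollary 4.1.** If $r$ and $r'$ are admissible and $r'(\alpha_\pm)\le r(\alpha_\pm)$, then $\Psi(x,r')\le\Psi(x,r)$.

*Proof.* Along the segment from $r$ to $r'$, the derivative of $\Psi$ is $\langle r'-r\rangle$, which is nonpositive by Lemma 4.4. ∎

We can now prove the main result.

**Theorem 1.** There are absolute constants $C,k_0$ such that, for $k\ge k_0$, $\rho\le\ln k$ and all $\varepsilon_g\ge0$,
$$\delta_{\mathrm{int}}(\rho,k;\varepsilon_g)\le\delta_{\mathrm G}(\mu^2;\varepsilon_g),\qquad \mu^2=2\rho\left(1+\frac{C\ln^3k}{k^{2/3}}\right).$$
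That is, the interleaved experiment is $\mu$-GDP.

*Proof.* By Section 4.1, it remains to treat $a^2\Delta<160n$, and we may work with the bounded experiment of Lemma 4.2.

Let $x$ be $x_0$ plus the loss so far, let $B$ be the unspent part of $V$, and let $u_i$ be the current node of session $i$. In phase $j$ we use the clock
$$r(\alpha)=m+(1+C_2\eta_j)B+\sum_iw_{u_i}(\alpha).$$
Here each $w$ comes from Lemma 4.3. Its base node $u_0$ is the session's node at the start of the phase, or its root if it was opened later. The margin $m$ is constant within a phase. We maintain
$$R=r(a)\ge\tau_j,\qquad m\ge\tau_{j^*}+2^{1-j}C_3\Delta_0,\tag{9}$$
where $C_3$ is an absolute constant determined below.

We start in phase $0$ with equality in the condition on $m$. The initial clock is constant and at least $V\ge\tau_0$. Since $\eta_0V\le4\Delta_0$ and $\tau_{j^*}\le\Delta_0$, it is at most $V+\Delta$ for $C_1=1+4C_2+2C_3$.

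By Lemma 4.3(i), we always have $|K|\le CbR$, and one move changes $R$ by $O(b^2)=o(\tau_j)$. So the clock is still admissible after any move. We check that none of the three possible changes increases $\Psi(x,r)$ in conditional expectation.

*Opening a session.* At $\alpha_\pm$, the clock loses $(1+C_2\eta_j)v_i$ from the unspent budget. By Lemma 4.3(i) and (4), it gains at most this much. Corollary 4.1 applies.

*Querying a session.* By the definition of $\Psi$, its expected change is exactly $\langle f\rangle$, with $f$ as in Lemma 4.3(ii). Since $b^2=o(R)$, Lemma 4.4 shows that this is nonpositive.

*Changing phase.* Whenever a move makes $R<\tau_j$, we pass to phase $j+1$. This cannot happen when $j=j^*$, since $R\ge m\ge\tau_{j^*}$. Use primes for the new phase. Lemma 4.3(i), (5) and (6) give, for each open session,
$$w'_{u_i}(\alpha'_\pm)\le(1+Ch'b)\,\omega_{u_i}(\alpha_+)\le(1+Ch'b)\,w_{u_i}(\alpha_+)\le w_{u_i}(\alpha'_\pm)+Ch'b\,w_{u_i}(a).$$
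The term with $B$ grows by at most $C_2\eta'R$. Apart from the margin, the clock at $\alpha'_\pm$ therefore grows by at most
$$Ch'b\,\tau_j\le2^{-j}C_3\Delta_0,$$
and this inequality defines $C_3$.

Choose the largest new margin for which $r'(\alpha'_\pm)\le r(\alpha'_\pm)$. It satisfies the second condition in (9) for $j+1$. Equality holds at one of the two orders, so the slope bounds give $R'=(1+o(1))R$. As $R\ge\tau_j/2=2\tau_{j+1}$, the first condition holds too. Both clocks are admissible in phase $j+1$, and Corollary 4.1 applies.

Thus $\Psi$ is a supermartingale. When the analyst stops, $r(\alpha_\pm)\ge\tau_j/2$. Corollary 4.1, (7) and Jensen's inequality then give
$$\Psi(x,r)\ge G(x,\tau_j/2)\ge[e^x-1]_+ .$$
Adding the error from Lemma 4.2, we obtain
$$\mathrm{val}\le G(x_0,V+\Delta)+\frac{\theta e^{ax_0+\beta(a)(V+\Delta)}}{\beta(a)}+k^{-21}\chi .$$
The middle term is at most $4e^{80n-n^{3/2}}\chi$, because $a^2V\ge1$ and $a^2\Delta<160n$. So the last two terms sum to at most $k^{-20}\chi$, and Lemma 4.1 gives $\mathrm{val}\le G(x_0,V+2\Delta)$. The same argument applies with $P$ and $Q$ exchanged. ∎

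## 5 Interleaving Increases the Privacy Loss

We next show that the exponent in Theorem 1 cannot be improved. Fix $\rho>0$ and $\varepsilon_g\ge0$, and let $k$ be a large integer. Set
$$p=\gamma k^{-1/3},\qquad \varepsilon^2=\frac{v}{2(1+C_4p^2)},$$
where $C_4$ is the constant in Lemma 5.1 and $\gamma\in(0,1)$ will be chosen last. In this section, constants may depend on $\rho$ and $\varepsilon_g$ but not on $\gamma$. How large $k$ must be may depend on all three.

Consider the following two-round mechanism on one bit.

1. Release a Gaussian observation whose privacy loss has variance $v/2$, and a coin that shows heads with probability $p$. On tails, also release $\mathtt{RR}_{2\varepsilon,\varepsilon}$ and finish.
2. On heads, wait for a query in $\{+,-\}$. Answer $+$ with $\mathtt{RR}_{5\varepsilon/2,\,2\varepsilon}$, and answer $-$ with $\mathtt{RR}_{5\varepsilon/2,\,\varepsilon/2}$.

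We round the Gaussian observation at the end of the argument.

The two BR queries have losses in $\{2\varepsilon,-\varepsilon/2\}$ and $\{\varepsilon/2,-2\varepsilon\}$, so they are skewed in opposite directions. Let $Z_\pm$ be their likelihood ratios and let $M_\pm(\alpha)=\mathbb EZ_\pm^\alpha=1+\beta(\alpha)\mathbb E\psi_\alpha(Z_\pm)$. Then
$$M_-(\alpha)=M_+(1-\alpha),\qquad \mathbb E(Z_\pm-1)^2=\varepsilon^2+O(\varepsilon^3),\qquad \mathbb E(Z_+-1)^3=\tfrac32\varepsilon^3+O(\varepsilon^4).\tag{10}$$
For standard randomized response, the corresponding moment is $M_0(\alpha)=\cosh((\alpha-\frac12)\varepsilon)/\cosh(\varepsilon/2)$.

Offering the skewed queries costs only an $O(p^2)$ fraction of the budget.

**Lemma 5.1.** For a suitable absolute constant $C_4$, the mechanism is $\rho/k$-zCDP.

*Proof.* Let $\alpha\notin[0,1]$ and $s=\beta(\alpha)\varepsilon^2>0$, so that $(\alpha-\frac12)^2\varepsilon^2=2s+\varepsilon^2/4$. The function $y\mapsto\ln\cosh\sqrt y$ is concave and vanishes at zero, so it is subadditive. Hence $M_0\le\cosh\sqrt{2s}$. From (3) and (10), $M_\pm\le1+se^{3\sqrt s+C\varepsilon}$. Since $1+s\le\cosh\sqrt{2s}$,
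$$(1-p)M_0+pM_\pm\le\cosh\sqrt{2s}+ps\big(e^{3\sqrt s+C\varepsilon}-1\big).$$

Comparing power series gives $e^s-\cosh\sqrt{2s}\ge\frac23(e^s-1-s)\ge s^2/3$. For $s\le1$, the last term in the display is at most $Cps(\sqrt s+\varepsilon)\le s^2/3+C_4p^2s$, where we use $\varepsilon\le p$. For $s\ge1$, it is at most $\frac23(e^s-1-s)$ once $p$ is small.

In both cases the total is at most $e^s+C_4p^2s\le e^{\beta(\alpha)v/2}$. The Gaussian observation contributes another factor $e^{\beta(\alpha)v/2}$, which gives (4). ∎

The analyst runs the first round of $k$ copies before making any second-round query. Let $\mathrm{val}_\pm$ be the value obtained by then sending the predetermined sign $\pm$ to every waiting session.

**Lemma 5.2.** $\mathrm{val}_\pm\ge G(x_0,V)-Cp^2-o(k^{-2/3})$.

*Proof.* Let $M=(1-p)M_0+pM_\pm$. The sessions are independent, so (2) gives
$$\mathrm{val}_\pm=\frac1{4\pi i}\int_{\operatorname{Re}\alpha=2}\frac{e^{\alpha x_0+\beta(\alpha)V/2}M(\alpha)^k}{\beta(\alpha)}\,d\alpha.$$
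On this line, both $M$ and $e^{\beta\varepsilon^2}$ have modulus at most $e^{v/2}$. Taylor expansion, using (3) and (10) for $M_\pm$, bounds their difference by $C|\alpha|^4(p\varepsilon^3+\varepsilon^4)$.

The factor $e^{\beta V/2}$ has Gaussian decay. So replacing $M^k$ by $e^{k\beta\varepsilon^2}$ changes the integral by
$$O(kp\varepsilon^3+k\varepsilon^4)=o(k^{-2/3}).$$
The resulting integral is $G(x_0,V/2+k\varepsilon^2)\ge G(x_0,V)-Cp^2$. ∎

Now let the analyst choose the common sign after seeing all the first rounds.

**Lemma 5.3.** The best such choice achieves $\mathrm{val}\ge\frac12(\mathrm{val}_++\mathrm{val}_-)+c\sqrt\gamma\,k^{-2/3}$.

*Proof.* Let $m$ be the number of heads, and let $y$ be $x_0$ plus the loss of the first rounds. Let $T_\pm$ be a sum of $m$ independent copies of $\ln Z_\pm$, and put
$$f_\pm(y)=\mathbb E[e^{y+T_\pm}-1]_+,\qquad g=f_+-f_-.$$
Choosing the better sign gains $\frac12\mathbb E|g(y)|$ over the average of the two.

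With probability tending to one, $pk/2\le m\le2pk$. Condition on such an $m$. Then $y$ is a Gaussian of variance $V/2$ plus an independent variable with bounded mean and variance. Its density is therefore at least $c$ on $[-1,1]$. Since $\varepsilon^2\sqrt m\ge c\sqrt\gamma\,k^{-2/3}$, it suffices to show that $\int_{-1}^1|g|\ge c\,\varepsilon^2\sqrt m$.

The function $g$ has compact support. Direct integration for $\operatorname{Re}\alpha>1$, followed by analytic continuation, gives
$$\int e^{-\alpha y}g(y)\,dy=\frac{M_+(\alpha)^m-M_-(\alpha)^m}{2\beta(\alpha)}.$$
Take $\alpha=\frac12+i\xi$ with $\xi=1/(\varepsilon\sqrt m)\ge ck^{1/6}$. Then $\beta(\alpha)=-(\xi^2+\frac14)/2$ is real, and $M_-(\alpha)=\overline{M_+(\alpha)}$.

Since $\xi\varepsilon\to0$, (3) and (10) show that $\mathbb E\psi_\alpha(Z_+)$ has real part $(1+o(1))\varepsilon^2$ and imaginary part $(1+o(1))\xi\varepsilon^3/2$. Hence
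$$M_+(\alpha)=1-\frac{1+o(1)}{2m}-i\,\frac{1+o(1)}{4m^{3/2}},$$
with real error terms. Its $m$th power has modulus tending to $e^{-1/2}$ and argument $-(1+o(1))/(4\sqrt m)$. Therefore
$$\int e^{-y/2}|g(y)|\,dy\ge\frac c{\xi^2\sqrt m}=c\,\varepsilon^2\sqrt m.$$

Finally, the bound on $M_\pm$ in the proof of Lemma 5.1 gives $M_\pm(\xi)^m,\ M_\pm(-\xi)^m=O(1)$. For $y<0$, use $[z-1]_+\le z^\xi$. For $y>0$, use $[z-1]_+=z-1+[1-z]_+$ and $[1-z]_+\le z^{-\xi}$. In both cases $|g(y)|\le Ce^{-\xi|y|}$, so the region $|y|>1$ contributes $o(\varepsilon^2\sqrt m)$. ∎

**Theorem 2.** For every $\rho>0$ and $\varepsilon_g\ge0$ there is $c>0$ such that, for all sufficiently large integers $k$,
$$\delta_{\mathrm{int}}(\rho,k;\varepsilon_g)\ge\delta_{\mathrm G}\left(2\rho\left(1+\frac c{k^{2/3}}\right);\varepsilon_g\right)>\delta_{\mathrm{seq}}(\rho,k;\varepsilon_g).$$
The first inequality is witnessed by $k$ copies of one two-round $\rho/k$-zCDP mechanism.

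*Proof.* Lemmas 5.2 and 5.3 give
$$\mathrm{val}\ge G(x_0,V)+\big(c\sqrt\gamma-C\gamma^2-o(1)\big)k^{-2/3}.$$
Fix $\gamma$ small enough that $c\sqrt\gamma>C\gamma^2$.

Now round each Gaussian observation to a finite grid. This preserves zCDP. As the grid is refined and extended, the likelihood ratio of the first rounds converges in $L^1$. The value converges too, because $\max(f_+,f_-)$ is $1$-Lipschitz in $e^y$. A fine enough grid therefore keeps half of the gain.

Since $\Gamma(x_0,S)$ is bounded near $S=V$, the first inequality follows. The second follows from Proposition 1 and $\Gamma>0$. ∎

## 6 Conclusion

We have bounded the privacy loss of an analyst who controls the mechanisms, their zCDP parameters and the order of every query. For a fixed budget divided into pieces of relative size at most $1/k$, the optimal guarantee approaches that of the Gaussian mechanism. The excess is worth $k^{1/3+o(1)}$ sessions with interleaving, and at most $O(\ln k)$ sessions without it. This is consistent with the concurrent composition theorem for Rényi DP, since the zCDP parameter of the composition does not determine its $(\varepsilon,\delta)$ curve.

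Several questions remain. Our upper and lower bounds on the excess differ by a factor of order $\ln^3k$, and the constants in Theorem 1 would have to be much smaller for deployment. The mechanism in Theorem 2 is a mixture of DP and BR queries that is charged by its zCDP parameter. Is the excess only polylogarithmic if every session is itself $\varepsilon$-BR and is charged $\varepsilon^2/8$? It would also be useful to cover approximate zCDP, and with it the truncated Gaussian mechanism of [6]. Finally, discrete Gaussian noise [3] has infinite support, so it would be convenient to remove the finite communication assumption.

## A Omitted Proofs of Section 3

*Proof of Proposition 1.* For large $k$ we have $v\le1$. Given the past, an entire session is a single step with a likelihood ratio $Z$ that satisfies (4). Put $\sigma=(1+v)v_i\le2v$. We claim that
$$\mathbb E\psi_\alpha(Z)\le\int_0^\sigma e^{\beta(\alpha)s}\,ds\qquad\text{for every real }\alpha.\tag{11}$$
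Outside $[0,1]$ this follows from (4). Inside $[0,1]$, convexity in $\alpha$ bounds the left side by $v_i$, and $v_i\le\sigma e^{-\sigma/8}$.

Let $S\ge\sigma$ and $T=S+\sigma$. The second derivative of $z\mapsto G(x+\ln z,S)$ is $2\Gamma(x+\ln z,S)/z^2$. By (1), it is at most $(8\pi S)^{-1/2}e^{\alpha x+\beta(\alpha)S}\psi_\alpha''(z)$. Since $\mathbb EZ=1$, (11) gives
$$\mathbb EG(x+\ln Z,S)-G(x,S)\le\frac1{\sqrt{8\pi S}}\int_S^Te^{\alpha x+\beta(\alpha)s}\,ds.$$

Take $\alpha=1/2-x/T$ and substitute $\bar s=T^2/(2T-s)$. The exponent becomes $x/2-s/8-x^2/(2\bar s)$. Moreover,
$$s\le\bar s\le T,\qquad \bar s-s\le\sigma^2/T,\qquad ds/d\bar s\le(1+\sigma/T)^2.$$
The right side is therefore at most $(1+C\sigma/S)\int_S^T\Gamma(x,\bar s)\,d\bar s$.

By (1), $\Gamma(x,s')\ge c\,\Gamma(x,s)$ whenever $S\le s\le s'\le S+2\sigma$. So the extra factor can be absorbed by extending the integral. For some absolute $C_5\ge1$, we obtain
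$$\mathbb EG(x+\ln Z,S)\le G\left(x,\,S+\sigma+C_5\sigma^2/S\right)\qquad\text{whenever }S\ge C_5\sigma.$$

For $B\ge0$, define
$$S(B)=B+4C_5v\left(1+\ln\left(1+\frac B{2v}\right)\right).$$
Then $S(B)\ge\max\{C_5\sigma,\,B+2v\}$. Using $\ln(1+y)\ge y/2$ on $[0,1]$, we get
$$S(B+\sigma)\ge S(B)+\sigma+C_5\sigma^2/S(B).$$
Hence $G(x,S(B))$ is a supermartingale, where $x$ is $x_0$ plus the loss so far and $B$ is $1+v$ times the unspent budget. Its final value is at least $[e^x-1]_+$. It follows that $\mathrm{val}\le G(x_0,S((1+v)V))$. Finally, $S((1+v)V)=V+O(v\ln k)$ because $V\le2\ln k$. ∎

## B Omitted Proofs of Section 4

*Proof of Lemma 4.3.*

**Construction.** At a node $u$, put $y=\ell(u)-\ell(u_0)$ and $z=e^y$, so that $|y|\le2b$. Let
$$U^\pm=\psi_{\alpha_\pm}(z)+z^{\alpha_\pm}H_u(\alpha_\pm).$$
This is the largest expected final value of $\psi_{\alpha_\pm}(z)$ over strategies starting at $u$. Hence $U^\pm$ is a supermartingale under every strategy. Define
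$$U=\frac{U^++U^-}2,\qquad N=\frac{U^+-U^-}{hb},\qquad A=100U-(z-1)^2-\frac{U^2+N^2}{b^2}.$$
By (3), we have $(z-1)^2\le2U$ and $U\le5b^2$. Also $U^+$ and $U^-$ agree within a factor $e^{4hb}$, so $|N|\le4U$. It follows that $0\le A\le100U$.

Let
$$W(\alpha,y,\nu)=\frac{\ln\big(1+\beta(\alpha)e^{-\alpha y}(\nu-\psi_\alpha(e^y))\big)}{\beta(\alpha)},$$
and let $w_u$ be the affine function with $w_u(\alpha_\pm)=W(\alpha_\pm,y,U^\pm+\eta A)$.

**Part (i).** We can write
$$w_u(\alpha_\pm)=\frac{\ln(1+\beta(\alpha_\pm)T^\pm)}{\beta(\alpha_\pm)},\qquad T^\pm=H_u(\alpha_\pm)+\eta e^{-\alpha_\pm y}A.$$
Here $H_u(\alpha_\pm)\le T^\pm\le Cb^2$, which gives the first two inequalities. The values $T^+$ and $T^-$ agree within a factor $e^{4hb}$, so the argument for (6) gives the slope bound. At $u_0$ we have $U^\pm=H_{u_0}(\alpha_\pm)$, so $T^\pm\le(1+C\eta)H_{u_0}(\alpha_\pm)$. This gives the last claim.

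**Values of $f$ at the two orders.** Write $\nabla X=X(u')-X(u)$, and put
$$d^\pm=-\mathbb E\nabla U^\pm\ge0,\qquad d=d^++d^-,\qquad q=\mathbb E\left[(\nabla z)^2+\frac{(\nabla U)^2+(\nabla N)^2}{b^2}\right].$$
Expanding the squares in $A$ and using $\mathbb E\nabla z=0$ gives $\mathbb E\nabla A=-q+O(d/(hb))$.

By construction,
$$e^{\alpha_\pm y+\beta(\alpha_\pm)w_u(\alpha_\pm)}=1+\alpha_\pm(z-1)+\beta(\alpha_\pm)(U^\pm+\eta A),$$
and this quantity is $1+o(1)$. Since $\eta=o(hb)$,
$$f(\alpha_\pm)=(1+o(1))\,\mathbb E\nabla(U^\pm+\eta A)=-(1+o(1))(d^\pm+\eta q)+o(d).$$
Hence $D\ge(1-o(1))(d+2\eta q)\ge0$ and $f(\alpha_\pm)\le o(1)D$.

**Increments of $w$.** Let $\sigma=|\nabla z|+(|\nabla U|+|\nabla N|)/b$. Then $\sigma\le Cb$, $|\nabla y|\le C\sigma$ and $\mathbb E\sigma^2\le3q$. We have $b^2\beta(\alpha)=b\alpha(b\alpha-b)/2$ and
$$b^{-2}\psi_\alpha(e^y)=2\int_0^{y/b}e^{(b\alpha-b)t}\,\frac{e^y-e^{bt}}b\,dt.$$
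So $W/b^2$ is a smooth function of $(b\alpha,\,y/b,\,\nu/b^2,\,b)$, including at $b=0$, when $b\alpha$ and $b$ are small and the other two arguments are bounded. On this set its derivatives up to second order are uniformly bounded. Furthermore,
$$w_u(\alpha_+)-w_u(\alpha_-)=h\int_{-1}^1\Big(\partial_\alpha W+\tfrac{bN}2\,\partial_\nu W\Big)\Big(a+th,\ y,\ U+\eta A+\tfrac{thbN}2\Big)\,dt.$$
Thus $w_u(a)/b^2$, and the slope of $w_u$ divided by $b^3$, are both $C$-Lipschitz functions of $(y/b,\,U/b^2,\,N/b^2)$. Therefore
$$\nabla w(\alpha)=\zeta_0+\zeta_1(\alpha-a),\qquad|\zeta_0|\le Cb\sigma,\qquad|\zeta_1|\le Cb^2\sigma,$$
with $\zeta_0$ and $\zeta_1$ real.

**Second derivative of $f$.** Since $\mathbb Ee^{\nabla y}=1$,
$$f(\alpha)-\mathbb E\nabla w(\alpha)=\mathbb E\left[\psi_\alpha(e^{\nabla y})+(e^{\alpha\nabla y}-1)\nabla w+e^{\alpha\nabla y}\,\frac{e^{\beta\nabla w}-1-\beta\nabla w}{\beta}\right].$$
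In particular, $f$ is entire.

Consider the strip $|\operatorname{Re}\alpha|\le2/b$, and put $t=1+b|\operatorname{Im}\alpha|$. There we have
$$|\alpha|\le Ct/b,\qquad|\beta|\le Ct^2/b^2,\qquad|\nabla w|\le Cb\sigma t.$$
The product $\beta\nabla w$ is a cubic in $b\alpha$ with bounded real coefficients. Since $\operatorname{Re}(b\alpha)$ is bounded, the real part of this cubic is $O(t^2)$.

The three terms inside the expectation are thus bounded by $C\sigma^2$, $C\sigma^2t^2$ and $C\sigma^2t^4e^{Ct^2}$. So the expectation is at most $Cq\,e^{Ct^2}$ in modulus. As $\mathbb E\nabla w$ is affine, Cauchy's estimate on discs of radius $1/b$ gives
$$|f''(\alpha)|\le Cb^2q\,e^{Cb^2(\operatorname{Im}\alpha)^2}\qquad\text{for }|\operatorname{Re}\alpha-a|\le h.$$
Finally, $b^2q\le b^2D/\eta=D/(nh^2)$, which proves part (ii). ∎
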